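\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\vcd}{\mathrm{VCdim}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\rgt}{\mathsf{right}}

\title{Data Augmentation Is Not a Prior:\\ A Separation in PAC Learning under Transformation Invariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known invariance can reach a learner through the data, by data augmentation (DA), or through the model, by an architecture, a regularizer or a prior. DA is usually explained as an imitation of the second route. We show that in the PAC model of Shao, Montasser and Blum it can be unboundedly stronger. For every group action with unbounded orbits, we construct a binary hypothesis class that every DA learner learns from $O(\frac1\epsilon\log\frac1{\epsilon\delta})$ samples, while every learner with a fixed inductive bias has worst-case expected error at least $1/4$ at every sample size. The lower bound covers minimization of the training error over any class with any regularizer, and sampling from any Bayesian posterior, with any prior, likelihood and positive temperature. The condition on the action is exact: for all other actions, a pooling architecture learns whatever DA learns. The separation also holds for a group of order three with test-time augmentation, and for a single non-invertible transformation. Conversely, a regularizer can succeed where DA fails over every realizing class, so the two routes are incomparable.
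\end{abstract}

\section{Introduction}
The label of an image usually survives a rotation or a shift, and there are two standard ways to use this knowledge. Data augmentation (DA) trains on transformed copies of the examples. Model design leaves the examples alone, and expresses the invariance through an architecture, a regularizer or a prior. A long line of work explains the first method by the second: DA is said to help because it implicitly shrinks or regularizes the model.

Shao, Montasser and Blum~\cite{SMB} gave a PAC model in which this explanation can be tested. They proved that DA can beat every learner that is told nothing about the transformations, and that DA can be far from optimal. Neither result compares DA with a well-designed model. Indeed, in their example where DA fails, an architecture consisting of one constant function is perfect. We study the remaining comparison:
\begin{center}
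\textit{Can everything that DA learns also be learned from the original data,\\ with the right architecture, regularizer or prior?}
\end{center}
The designer knows the hypothesis class, the transformations and the sample size, may use arbitrary classifiers, and has unlimited computation. The inductive bias must, however, be fixed before the data arrive.

\medskip\noindent\textbf{Main contributions}
Our main result is that the answer is no. There are problems that DA learns at a nearly optimal rate, however it breaks ties, and that no fixed bias learns from any number of samples. We also determine exactly which group actions admit such problems. We then show that two or three copies of each example already give the separation, if the transformations need not form a group or if they are also applied at test time. Finally, we prove a separation in the opposite direction. Section~\ref{sec:results} lists the statements.

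\medskip\noindent\textbf{Related work}
DA has been related to a reduced VC dimension~\cite{AbuMostafa} and to regularization~\cite{Bishop,Leen,Niyogi,Dao}. For invariant distributions and convex losses, averaging the model over the group compares favorably with DA~\cite{Lyle}, and for kernel methods DA is equivalent to using an invariant kernel~\cite{Mei}. Bayesian treatments move the transformations into the prior or the likelihood~\cite{Wilk,Nabarro}. These works concern particular models and losses. Our lower bound quantifies over all classes, regularizers and priors.

The closest technical work concerns partial concept classes. Alon, Hanneke, Holzman and Moran~\cite{AHHM} found a learnable partial class with no completion of finite VC dimension. Online learnable examples were given by Cheung et al.~\cite{CHHH}, by Bourneuf, Kiladjian and Thomass\'e~\cite{BKT} using Ramsey theory, and in~\cite{RandomGraphs}. Such results exclude VC classes, but they do not exclude regularizers or priors, which can learn problems that no VC class realizes (Theorem~\ref{thm:converse} gives one). We also need the hard problem to be easy for DA.

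In multiclass learning, proper learners can fail~\cite{DS}, and optimal learners have been described by regularizers that depend on the unlabeled data and the test point~\cite{Asilis}. Data-dependent regularization goes back to~\cite{STBWA}. The idea of making a randomized learner homogeneous by a Ramsey argument is due to Alon, Livni, Malliaris and Moran~\cite{ALMM}. Livni and Moran~\cite{LM} used it to limit PAC-Bayes \emph{bounds}; we bound the true error of the posterior. Giving each hypothesis its own points of non-invariance is a device from~\cite{MHS}.

\medskip\noindent\textbf{Notation}
We write $[n]=\{1,\dots,n\}$, and $\oplus$ for addition modulo $2$. The error of $h$ on a distribution $\cD$ is $\err_\cD(h)$, and its average error on a sample $S$ is $\err_S(h)$. A classifier \emph{fits} a labeled set if it makes no mistake on it. Points and orbits are assumed measurable.

\section{Problem setup}
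\textbf{Invariant realizability}
We work in the invariantly realizable setting of~\cite{SMB}. A set $\cG$ of transformations, containing the identity, acts on $\cX$. Unless stated otherwise $\cG$ is a group. The orbit of $x$ is $\cG x=\{gx: g\in\cG\}$, and the augmented sample is $\cG S=\{(gx,y):(x,y)\in S,\ g\in\cG\}$.

Given $\cH\subseteq\{0,1\}^\cX$, call a distribution $\cD$ \emph{admissible} if some $h^*\in\cH$ is identically $y$ on $\cG x$ for $\cD$-almost every $(x,y)$. Call a sample $S$ admissible if some $h\in\cH$ fits $\cG S$. The worst-case error of a learner $\cA$ is
\[
\Err_m(\cA)=\sup_{\cD\text{ admissible}}\ \mathbb{E}_{S\sim\cD^m,\,\cA}\,[\err_\cD(\cA(S))].
\]

\noindent\textbf{Data augmentation}
A DA learner over $\cH$ returns any $h\in\cH$ that fits $\cG S$. We say that \emph{DA learns $\cH$ with $m(\epsilon,\delta)$ samples} if, for every admissible $\cD$, with probability at least $1-\delta$ over a sample of that size, \emph{every} such $h$ has error at most $\epsilon$.

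\medskip\noindent\textbf{Fixed inductive bias}
We compare DA with two families of learners. All ingredients below may depend on $\cH$, $\cG$ and $m$. Their classifiers need not lie in $\cH$, and may or may not be invariant.

\begin{definition}[Regularized learner]\label{def:reg}
Fix a class $\cF\subseteq\{0,1\}^\cX$, a total order on $\cF$ and a function $\psi:\cF\to\mathbb{R}$. The \emph{soft} regularized learner returns the first minimizer of $\err_S(f)+\psi(f)$. The \emph{hard} regularized learner returns the first $f$ that fits $S$. The output must exist for every admissible sample of size $m$.
\end{definition}

\begin{definition}[Posterior learner]\label{def:post}
For $\lambda\in(0,1]$, a \emph{$\lambda$-model} consists of a measure $\pi$ on a parameter space, classifiers $h_\theta\in\{0,1\}^\cX$ and likelihoods $L_\theta(x,y)\in[0,1]$, both measurable in $\theta$, such that
\begin{equation}\label{eq:lambda}
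L_\theta(x,h_\theta(x))\ge\lambda\qquad\text{for all }\theta,x.
\end{equation}
Let $L_\theta(S)=\prod_{(x,y)\in S}L_\theta(x,y)$. The \emph{evidence} $Z(S)=\int L_\theta(S)\,d\pi$ must be positive and finite for every admissible sample of size $m$. A \emph{posterior learner} draws a fixed odd number $r$ of independent parameters from the posterior $L_\theta(S)\,d\pi/Z(S)$ of some $\lambda$-model, and returns the majority vote of their classifiers.
\end{definition}

A \emph{fixed-bias learner} is a learner of either kind.

\begin{example}
Taking $\psi=0$ gives empirical risk minimization (ERM) over an arbitrary architecture. Taking $L_\theta(x,y)=\ind{h_\theta(x)=y}$ gives a random interpolator under an arbitrary prior. For any conditional model $p_\theta(y\mid x)$ and inverse temperature $\beta\in(0,\infty)$, let $L_\theta=p_\theta^\beta$ and let $h_\theta$ predict the likelier label. Then \eqref{eq:lambda} holds with $\lambda=2^{-\beta}$. This includes Bayesian neural networks whose logits or probabilities are averaged over the group, cold posteriors, and finite ensembles drawn from them.
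\end{example}

\begin{definition}[Unbounded orbits]
An action has \emph{unbounded orbits} if, for every $k$, infinitely many orbits have at least $k$ points.
\end{definition}
Rotations of the plane have unbounded orbits, as do reorderings of finite sequences of arbitrary length. An action of a finite group does not.

\section{Main results}\label{sec:results}
\begin{itemize}[leftmargin=*]
\item \textbf{DA can beat every fixed bias.} For every action with unbounded orbits, there is a class that DA learns with $O(\frac1\epsilon\log\frac1{\epsilon\delta})$ samples, and on which every fixed-bias learner has $\Err_m\ge1/4$ for all $m$ (Theorem~\ref{thm:main}).
\item \textbf{Unbounded orbits are necessary.} For every other action, if DA learns $\cH$, then so does ERM over an invariant pooling architecture (Theorem~\ref{thm:pool}).
\item \textbf{A few copies can suffice.} The separation holds for $\mathbb{Z}_3$ with a majority vote at test time, and for plain DA with one non-invertible transformation (Theorem~\ref{thm:few}).
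\item \textbf{A fixed bias can beat DA over every class.} Some problems are learned by a regularized learner, but not by DA over any class that realizes them (Theorem~\ref{thm:converse}).
\end{itemize}

\section{DA can beat every fixed bias}
\begin{theorem}\label{thm:main}
For every group action with unbounded orbits, there is a countable class $\cH$ such that:
\begin{enumerate}[label=(\alph*)]
\item DA learns $\cH$ with $\lceil\frac2\epsilon\ln\frac3{\epsilon\delta}\rceil$ samples;
\item for every $m\ge1$, every fixed-bias learner $\cA$ has $\Err_m(\cA)\ge1/4$.
\end{enumerate}
\end{theorem}
We describe the construction and the ideas here. The proof is in Appendices~\ref{app:lower} and~\ref{app:main}.

\subsection{A class that DA learns}
In a \emph{signed digraph}, two distinct vertices are joined by at most one arc, and each arc $u\xrightarrow{y}v$ carries a sign $y\in\{0,1\}$. Think of the arc as $u$ announcing the label of $v$. The digraph is \emph{coherent} if adjacent vertices never contradict each other:
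\[
u\xrightarrow{0}v\ \text{ and }\ u'\xrightarrow{1}v\quad\Longrightarrow\quad\text{no arc joins $u$ and $u'$}.
\]
A \emph{chain} is a sequence $c=((v_1,y_1),\dots,(v_n,y_n))$ with $v_j\xrightarrow{y_i}v_i$ for all $i<j$. We also treat it as a labeled set. Define $\bar h_c(v)=1$ if $(v,1)\in c$ or some vertex of $c$ sends an arc of sign $1$ to $v$, and $\bar h_c(v)=0$ otherwise.

\begin{lemma}\label{lem:chain}
Let $c=((v_i,y_i))_{i\in[n]}$ and $c'$ be chains in a coherent digraph. If $(v_j,y_j)\in c'$, then $\bar h_{c'}(v_i)=y_i$ for all $i\le j$.
\end{lemma}
\begin{proof}
The function $\bar h_{c'}$ fits $c'$, which settles $i=j$. For $i<j$ we have $v_j\xrightarrow{y_i}v_i$. If $v_i$ is a vertex of $c'$, this arc forces its label in $c'$ to be $y_i$. Otherwise, note that all other vertices of $c'$ are adjacent to $v_j$. By coherence, none of them sends an arc of sign $1-y_i$ to $v_i$.
\end{proof}

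We represent each vertex by an orbit. The hypothesis $h_c$ follows $\bar h_c$, except that we flip its value at one point of each orbit outside $c$. Augmentation exposes these flips, so DA can return only a chain that contains the sample. By Lemma~\ref{lem:chain}, such a chain labels correctly every vertex of the target chain up to the last sampled one.

\subsection{No fixed bias learns it}
For a coherent digraph $V$, consider the problem whose instances are the vertices and whose admissible samples are those drawn from chains.

\begin{proposition}\label{prop:lower}
For all $m\ge1$, odd $r$, $\lambda\in(0,1]$ and $\kappa\in(0,1/4)$, there is a finite coherent digraph $V$ with the following property. For every posterior learner on $V$ that uses a $\lambda$-model and $r$ draws, there is a chain such that the learner, given $m$ samples from the uniform distribution on that chain, has expected error at least $1/4-\kappa$.
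\end{proposition}

Suppose that, after seeing a chain $T$, the posterior predicts the labels announced by $T$ slightly better than chance. Then it has some fixed probability of fitting by accident a whole chain $T'$ announced by $T$. Many mutually non-adjacent chains $T_1,\dots,T_K$ can announce the same $T'$ and contradict one another elsewhere. Few of these accidental fits can come from the same parameter, so their contributions add up, and the evidence of $T'$ must exceed that of some $T_j$. This cannot hold all the way around a directed cycle.

A learner can avoid cycles by ordering the vertices and following announcements in one direction only. A Ramsey theorem lets us pass to a part of the digraph where such an order is the only extra structure the learner uses. We then place half of the test points in each direction. On one half the learner does no better than a fair coin, which gives the constant $1/4$.

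If $\cG$ is compact and the learner's classifiers and likelihoods are invariant, averaging the hard distribution over $\cG$ does not change the learner's error. Against invariant models, Theorem~\ref{thm:main} therefore holds even when $x$ and $gx$ have the same distribution, as is assumed in~\cite{Lyle}.

\section{When can one method replace the other?}
\subsection{Bounded orbits}
Let $\cH^\wedge=\{x\mapsto\min_{g\in\cG}h(gx):h\in\cH\}$ be the invariant class obtained by min-pooling. It contains a classifier with zero error for every admissible distribution.

\begin{theorem}\label{thm:pool}
Suppose all but $t$ orbits have at most $k$ points, and DA learns $\cH$ with $m(\epsilon,\delta)$ samples. With $d=\max\{1,m(1/3,1/2)\}$,
\[
\vcd(\cH^\wedge)\le t+O\big(d\log^2(2dk)\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:pool}. Since ERM learns every class of finite VC dimension, Theorems~\ref{thm:main} and~\ref{thm:pool} answer our question for every group action: \emph{a fixed bias can replace DA for all $\cH$ if and only if the action does not have unbounded orbits.}

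\subsection{A few copies can suffice}
Theorem~\ref{thm:pool} uses the group structure, and it uses the fact that the trained hypothesis is evaluated only at the test point. It fails if either is dropped.

\begin{theorem}\label{thm:few}
In each case below there is a problem that the stated method learns with $\lceil\frac1\epsilon\ln\frac1\delta\rceil$ samples, however it breaks ties, while every fixed-bias learner has $\Err_m\ge1/4$ for all $m\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $\cG=\mathbb{Z}_3$, and the method is DA followed by a majority vote over the orbit of the test point.
\item $\cG=\{\mathrm{id},\tau\}$ for a non-invertible map $\tau$, and the method is DA.
\end{enumerate}
\end{theorem}
Both problems re-encode the chains above; see Appendix~\ref{app:few}.

\subsection{A fixed bias can beat DA}
Theorem~2 of~\cite{SMB} shows that DA over $\cH$ can be suboptimal, but there a change of class repairs it. In general no change of class does.

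\begin{theorem}\label{thm:converse}
For every group action with infinitely many orbits of size at least two, there is a class $\cH$ such that:
\begin{enumerate}[label=(\alph*)]
\item a hard regularized learner over invariant classifiers learns $\cH$ with $\lceil\frac1\epsilon\ln\frac1\delta\rceil$ samples;
\item if every distribution admissible for $\cH$ is also admissible for a class $\cF$, then some DA learner over $\cF$ has $\Err_m\ge1/2$ on $\cH$ for all $m\ge1$.
\end{enumerate}
\end{theorem}
In this example, each vertex displays the labels of the others but not its own. The proof is in Appendix~\ref{app:converse}.

\section{Discussion}
\textbf{What DA does that a prior cannot}
DA has the form of Definition~\ref{def:post} with $L_h(x,y)=\ind{h\equiv y\text{ on }\cG x}$, except that it violates \eqref{eq:lambda}. It can reject a hypothesis outright because of an example that the hypothesis classifies correctly. Theorem~\ref{thm:main} shows that no choice of class or prior substitutes for this ability. Exact minimization of a surrogate loss can have it too. For instance, asking the average of $h$ over a finite orbit to equal the label is DA itself. Our result is thus consistent with the known equivalences for convex losses, and shows that they do not extend to the classification error.

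\medskip\noindent\textbf{Scope of the lower bound}
The theorem does not cover biases that depend on the training inputs or on the test point. Nor does it cover the exact majority of the whole posterior, which could exploit a vanishing advantage. The proof does show that, on nearly a quarter of the test points, a posterior draw is correct with probability at most $1/2+\kappa$, for any chosen $\kappa>0$.

\medskip\noindent\textbf{Open question:}
Our class is built for the purpose, and the Ramsey argument makes its finite pieces enormous. How large must the domain be to defeat every prior at sample size $m$?

\begin{thebibliography}{99}\small
\bibitem{AbuMostafa} Y. Abu-Mostafa. Hints and the VC dimension. \emph{Neural Computation}, 1993.
\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
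\bibitem{Asilis} J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. \emph{COLT}, 2024.
\bibitem{Bishop} C. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 1995.
\bibitem{BKT} R. Bourneuf, A. Kiladjian, S. Thomass\'e. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.
\bibitem{CHHH} T.-M. Cheung, H. Hatami, P. Hatami, K. Hosseini. Online learning and disambiguations of partial concept classes. arXiv:2303.17578, 2023.
\bibitem{DS} A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
\bibitem{Dao} T. Dao, A. Gu, A. Ratner, V. Smith, C. De Sa, C. R\'e. A kernel theory of modern data augmentation. \emph{ICML}, 2019.
\bibitem{EHN} D. Evans, J. Hubi\v{c}ka, J. Ne\v{s}et\v{r}il. Ramsey properties and extending partial automorphisms for classes of finite structures. arXiv:1705.02379.
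\bibitem{KST} T. K\H{o}v\'ari, V. S\'os, P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloquium Mathematicum}, 1954.
\bibitem{Leen} T. Leen. From data distributions to regularization in invariant learning. \emph{Neural Computation}, 1995.
\bibitem{LM} R. Livni, S. Moran. A limitation of the PAC-Bayes framework. \emph{NeurIPS}, 2020.
\bibitem{Lyle} C. Lyle, M. van der Wilk, M. Kwiatkowska, Y. Gal, B. Bloem-Reddy. On the benefits of invariance in neural networks. arXiv:2005.00178, 2020.
\bibitem{Mei} S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. \emph{COLT}, 2021.
\bibitem{MHS} O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.
\bibitem{Nabarro} S. Nabarro, S. Ganev, A. Garriga-Alonso, V. Fortuin, M. van der Wilk, L. Aitchison. Data augmentation in Bayesian neural networks and the cold posterior effect. \emph{UAI}, 2022.
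\bibitem{NR} J. Ne\v{s}et\v{r}il, V. R\"odl. Partitions of finite relational and set systems. \emph{J. Combin. Theory Ser. A}, 1977.
\bibitem{Niyogi} P. Niyogi, F. Girosi, T. Poggio. Incorporating prior information in machine learning by creating virtual examples. \emph{Proc. IEEE}, 1998.
\bibitem{RandomGraphs} Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.
\bibitem{SMB} H. Shao, O. Montasser, A. Blum. A theory of PAC learnability under transformation invariances. \emph{NeurIPS}, 2022.
\bibitem{STBWA} J. Shawe-Taylor, P. Bartlett, R. Williamson, M. Anthony. Structural risk minimization over data-dependent hierarchies. \emph{IEEE Trans. Inform. Theory}, 1998.
\bibitem{Wilk} M. van der Wilk, M. Bauer, S. John, J. Hensman. Learning invariances using the marginal likelihood. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
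For a chain $S$ of length $m$, let $Q_S$ be the law of the classifier $f=h_\theta$ under the posterior given $S$.

\subsection{Making the learner homogeneous}
A \emph{structure} is a finite coherent digraph with a linear order on its vertices, which we read from left to right. The order need not be related to the arcs. Substructures are induced, and isomorphisms preserve the order, the signed arcs and the non-arcs.

We use the Ne\v{s}et\v{r}il--R\"odl theorem \cite{NR} in the form of \cite[Theorem~1.2]{EHN}: the linearly ordered members of a free amalgamation class of finite relational structures form a Ramsey class. Coherent digraphs form a free amalgamation class. They are closed under taking substructures. Moreover, a violation of coherence is a triangle, and gluing two digraphs along a common part without adding arcs creates no new triangle. The theorem therefore gives the following.

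\begin{lemma}[Ne\v{s}et\v{r}il--R\"odl]\label{lem:NR}
For all structures $A,W$ and every $q$, there is a structure $V$ such that, for every $q$-coloring of the copies of $A$ in $V$, some copy of $W$ in $V$ has all its copies of $A$ in one color.
\end{lemma}

Call a substructure $W\subseteq V$ \emph{$\eta$-homogeneous} if, for every isomorphism $\iota:A\to A'$ between substructures of $W$, every chain $S$ of length $m$ in $A$, and every $\cE\subseteq\{0,1\}^A$,
\[
\big|Q_S(f|_A\in\cE)-Q_{\iota S}(f\circ\iota\in\cE)\big|\le\eta.
\]

\begin{lemma}\label{lem:hom}
For every $W$, $m$ and $\eta>0$, there is a structure $V$ that, for every model on $V$, contains an $\eta$-homogeneous copy of $W$.
\end{lemma}
\begin{proof}
List the substructures of $W$ as $A_1,\dots,A_t$. Because of the order, each copy of $A_i$ comes with a unique isomorphism $\iota$ from $A_i$. Color the copy by the vector of integers $\lfloor Q_{\iota S}(f\circ\iota\in\cE)/\eta\rfloor$, indexed by the pairs $(S,\cE)$ for $A_i$. The number of colors has a finite bound $q_i$ that does not depend on the model. Let $W_0=W$, obtain $W_i$ from Lemma~\ref{lem:NR} applied to $(A_i,W_{i-1},q_i)$, and let $V=W_t$. Passing successively to monochromatic copies of $W_{t-1},\dots,W_0$ proves the claim.
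\end{proof}

\subsection{The learner guesses on one of the two sides}
Let $\Sigma=\{\lft,\rgt\}\times\{0,1\}$. For a word $w=((s_i,y_i))_{i\in[n]}$ over $\Sigma$, a \emph{$w$-chain} is a chain $((v_i,y_i))_{i\in[n]}$ in which each $v_i$ lies on side $s_i$ of all of $v_{i+1},\dots,v_n$. Such chains exist for every $w$, and any two are isomorphic. A subsequence of a $w$-chain is a chain for the corresponding subword.

Let $a,b$ be words with $|a|+|b|=m$, and let $(s,y)\in\Sigma$. In a chain for the concatenated word $a(s,y)b$, let $v$ be the vertex at position $|a|+1$ and let $S$ be the rest of the chain. The \emph{error} of this chain is $Q_S(f(v)\ne y)$. Given a substructure $W$ that contains chains for all words of length $m+1$, let $e^{a,b}_{s,y}$ be the least error of an $a(s,y)b$-chain in $W$. If $W$ is $\eta$-homogeneous, all these chains have error at most $e^{a,b}_{s,y}+\eta$.

\begin{lemma}\label{lem:key}
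Fix $a,b,\lambda$ and $\gamma\in(0,1/3)$. There are a structure $W_{a,b}$ and a number $\eta_{a,b}>0$ such that, for every $\lambda$-model and every $\eta_{a,b}$-homogeneous $W$ as above that contains $W_{a,b}$,
\[
\max_{s\in\{\lft,\rgt\}}\big(e^{a,b}_{s,0}+e^{a,b}_{s,1}\big)\ge1-3\gamma.
\]
\end{lemma}
\begin{proof}
Let $k=|b|$. If $k=0$, flipping the last label turns an $a(s,0)$-chain into an $a(s,1)$-chain on the same vertices. Their errors sum to $1$, so $\eta_{a,b}=\gamma$ and any $W_{a,b}$ will do. Assume from now on that $k\ge1$.

\medskip\noindent\emph{Constants.}
By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST}, there is an $n=n(k,\gamma)$ such that every subset of $[n]^2$ of density at least $\gamma/2$ contains a product of two sets of size $k+1$. Put
\[
\alpha=\frac{\gamma^{k+1}}{4n^{2k+2}},\qquad \eta=\eta_{a,b}=\min\{\alpha,\gamma/2\},
\]
and then choose an integer $K>1/(\alpha\lambda^k\gamma^2)$. Note that $\alpha$ does not depend on $K$.

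\medskip\noindent\emph{Conventions.}
For a vertex set $P$ and a labeled set $R$, write $P\Rightarrow R$ if $u\xrightarrow{y}v$ for all $u\in P$ and $(v,y)\in R$. Each structure below contains an $a$-chain $B$, possibly empty. All its other vertices $u$ satisfy $\{u\}\Rightarrow B$, and each vertex of $B$ lies on the side of $u$ given by its letter. We describe only the part outside $B$. There are no arcs other than those listed.

A \emph{cube} $C$ is a copy of $\{0,1\}^K$, ordered lexicographically, with no arcs inside it. For $j\in[K]$, let $C^j$ be $C$ with each $x$ labeled by $x_j$, and let
\[
\rho_j(f,C)=2^{-K}\sum_{x\in C}(-1)^{f(x)+x_j}.
\]
Each label occupies half of $C^j$. Hence $\rho_j=1-\xi_0-\xi_1$, where $\xi_y$ is the fraction of the points labeled $y$ that $f$ misclassifies. The functions $(-1)^{x_j}$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
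\sum_{j\in[K]}\rho_j(f,C)^2\le1.
\end{equation}

An \emph{$(s,j)$-configuration} $(T,C,T')$ consists of $B$, two $b$-chains $T,T'$ and a cube $C$, all disjoint, such that
\begin{itemize}
\item $T\Rightarrow C^j$ and $T\cup C\Rightarrow T'$;
\item $C$ lies to the left of $T'$, and $C\cup T'$ lies on side $s$ of $T$.
\end{itemize}
All $(s,j)$-configurations are isomorphic. The \emph{value} of a configuration is
\[
Q_{B\cup T}\big(f\text{ fits }T'\text{ and }\rho_j(f,C)\ge\gamma\big).
\]
We take $W_{a,b}$ to be the disjoint union of the $2K$ grids and the one cycle defined next. Suppose, for a contradiction, that $e^{a,b}_{s,0}+e^{a,b}_{s,1}<1-3\gamma$ for both sides $s$.

\medskip\noindent\emph{Step 1: every configuration in $W$ has value at least $\alpha$.}
The \emph{$(s,j)$-grid} consists of $B$, a $b$-chain $T$, and cubes $C_{p,q}$ for $(p,q)\in[n]^2$. Its arcs are
\[
T\Rightarrow C^j_{p,q}\ \text{ for all }p,q,\qquad C_{p,q}\Rightarrow C^j_{p',q'}\ \text{ whenever }p>p'.
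\]
The cubes are intervals of the order. They lie on side $s$ of $T$ and are sorted by $q$, with ties broken by $p$. The grid is coherent, since all arcs entering a given vertex have the same sign.

Draw $f\sim Q_{B\cup T}$, and call a cube \emph{good} if $\rho_j(f,C_{p,q})\ge\gamma$. For each vertex $x$ of each cube, $B,(x,x_j),T$ is an $a(s,x_j)b$-chain. Therefore
\[
\mathbb{E}[\rho_j(f,C_{p,q})]\ge1-e^{a,b}_{s,0}-e^{a,b}_{s,1}-2\eta\ge2\gamma.
\]
As $\rho_j\le1$, each cube is good with probability at least $\gamma$. So with probability at least $\gamma/2$, at least a $\gamma/2$ fraction of the cubes are good.

Call a tuple $((p_i,q_i))_{i\in[k+1]}$ \emph{aligned} if $p_1<\dots<p_{k+1}$, the numbers $q_1,\dots,q_k$ are distinct and ordered like the vertices of a $b$-chain, and $q_{k+1}$ is smaller than all of them. Every product of two sets of size $k+1$ contains an aligned tuple, and there are at most $n^{2k+2}$ tuples. By the choice of $n$, some fixed aligned tuple has all its cubes good with probability at least $\gamma/(2n^{2k+2})$.

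For each $i\le k$, pick independently a uniform vertex of $C^j_{p_i,q_i}$ among those that carry the label of the $i$-th letter of $b$. These vertices form a $b$-chain $T'$, and $(T,C_{p_{k+1},q_{k+1}},T')$ is an $(s,j)$-configuration. In a good cube, $1-\xi_y\ge\gamma$ for both labels $y$. So whenever the cubes of the tuple are good for $f$, the random $T'$ is fitted by $f$ with probability at least $\gamma^k$. Hence some choice of $T'$ gives value at least $\gamma^{k+1}/(2n^{2k+2})=2\alpha$. By homogeneity, every $(s,j)$-configuration in $W$ has value at least $2\alpha-\eta\ge\alpha$.

\medskip\noindent\emph{Step 2: this is impossible around a cycle.}
The \emph{cycle} consists of $B$, cubes $C_i$ for $i\in\mathbb{Z}_3$, and $b$-chains $T_{i,j}$ for $i\in\mathbb{Z}_3$ and $j\in[K]$. Its arcs are
\[
T_{i,j}\Rightarrow C_i^j\quad\text{and}\quad T_{i,j}\cup C_i\Rightarrow T_{i+1,l}\qquad\text{for all }i,j,l.
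\]
The pieces are intervals, in the order
\[
C_2,\ T_{0,1},\dots,T_{0,K},\ C_0,\ T_{1,1},\dots,T_{1,K},\ C_1,\ T_{2,1},\dots,T_{2,K}.
\]
No pair of vertices receives two arcs. Arcs of different signs enter the same vertex only in a cube $C_i$. They then come from $T_{i,j}$ and $T_{i,j'}$ with $j\ne j'$, and no arc joins these chains. So the cycle is coherent. Each $(T_{i,j},C_i,T_{i+1,l})$ is an $(s,j)$-configuration, with $s=\rgt$ for $i=0,1$ and $s=\lft$ for $i=2$.

Among the $3K$ chains, let $T'=T_{i+1,l}$ minimize the evidence $Z(B\cup T')$. Let $\Theta_j$ be the set of parameters $\theta$ such that $h_\theta$ fits $T'$ and $\rho_j(h_\theta,C_i)\ge\gamma$. On $\Theta_j$, condition~\eqref{eq:lambda} gives $L_\theta(T')\ge\lambda^k\ge\lambda^kL_\theta(T_{i,j})$. By minimality and Step~1,
\[
\alpha Z(B\cup T')\le\alpha Z(B\cup T_{i,j})\le\int_{\Theta_j}L_\theta(B)L_\theta(T_{i,j})\,d\pi\le\lambda^{-k}\int_{\Theta_j}L_\theta(B)L_\theta(T')\,d\pi.
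\]
By \eqref{eq:bessel}, each $\theta$ lies in at most $\gamma^{-2}$ of the sets $\Theta_j$. Summing over $j$ yields
\[
K\alpha\,Z(B\cup T')\le\lambda^{-k}\gamma^{-2}\,Z(B\cup T').
\]
The evidence is positive and finite, so this contradicts the choice of $K$.
\end{proof}

\subsection{The hard distribution}
Let $\gamma=\kappa/r$ and $N=\lceil(m+1)^2/\gamma\rceil$. Let $W$ be the disjoint union of all $W_{a,b}$ with $|a|+|b|=m$ and of one $w$-chain $c_w$ for each $w\in\Sigma^N$. Take $V$ from Lemma~\ref{lem:hom} with $\eta=\min_{a,b}\eta_{a,b}$. It depends only on $m,r,\lambda,\kappa$. Given the learner, identify $W$ with an $\eta$-homogeneous copy in $V$.

Let $\varphi(e)=\Pr[\mathrm{Bin}(r,e)>r/2]$ be the error of the majority vote when each draw errs with probability $e$. The function $\varphi$ is increasing and $r$-Lipschitz, and $\varphi(e)+\varphi(1-e)=1$. Lemma~\ref{lem:key} therefore gives, for all $a,b$,
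\begin{equation}\label{eq:four}
\frac14\sum_{(s,y)\in\Sigma}\varphi\big(e^{a,b}_{s,y}\big)\ge\frac{1-3r\gamma}{4}.
\end{equation}

Choose $w\in\Sigma^N$ uniformly, and draw $m$ training positions and one test position of $c_w$ independently and uniformly. They are distinct with probability at least $1-\gamma$. Condition on distinct positions and on the letters of $w$ at the training positions. Those before the test position spell a word $a$, and those after it spell a word $b$. The test letter $(s,y)$ is still uniform in $\Sigma$, and the $m+1$ points form an $a(s,y)b$-chain in $W$. So the conditional probability of a mistake is at least the left side of \eqref{eq:four}.

Averaged over $w$, the expected error is thus at least $(1-\gamma)(1-3r\gamma)/4\ge1/4-\kappa$. Some chain $c_w$ attains at least the average. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textbf{The class}
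List the finite nonempty coherent digraphs as $V_1,V_2,\dots$, on disjoint vertex sets. Since orbits are unbounded, we can assign distinct orbits $O_v$ to all vertices so that, for $v\in V_t$, the size of $O_v$ is at least the number of nonempty chains in $V_t$. In particular $|O_v|\ge2$. Choose distinct points $x_{v,c}\in O_v$, one for each such chain $c$.

For a nonempty chain $c$ of $V_t$, let $E_c=\{x_{v,c}:v\in V_t\text{ is not a vertex of }c\}$. The sets $E_c$ are pairwise disjoint. Define
\[
h_c(x)=\bar h_c(v)\oplus\ind{x\in E_c}\qquad\text{for }x\in O_v,\ v\in V_t.
\]
On each $O_v$ with $v\notin V_t$, let $h_c$ be the indicator of one point. Outside the chosen orbits, let $h_c=0$. Then $h_c$ is constant on $O_v$ exactly when $v$ is a vertex of $c$, and the constant is the label of $v$ in $c$. Let $\cH$ consist of all the $h_c$.

\medskip\noindent\textbf{Part (a)}
Let $\cD$ be admissible through $h_c$, with $c=((v_i,y_i))_{i\in[n]}$. Almost every example lies in some $O_{v_i}\times\{y_i\}$, or lies outside the chosen orbits, where all hypotheses are correct. Let $j$ be the largest index such that the sample meets $O_{v_j}$, with $j=0$ if there is none.

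Suppose $h_{c'}$ fits $\cG S$. If $j\ge1$, then $h_{c'}\equiv y_j$ on $O_{v_j}$, so $(v_j,y_j)\in c'$. By Lemma~\ref{lem:chain}, the mistakes of $h_{c'}$ lie, up to a null set, in
\[
\bigcup_{i>j}O_{v_i}\ \cup\ E_{c'}.
\]
This also holds when $j=0$.

If the first set has mass above $\epsilon/2$, the sample missed the shortest final segment of the chain with mass above $\epsilon/2$. That has probability at most $e^{-\epsilon m/2}$. The sample also misses $E_{c'}$, because $h_{c'}$ is not constant on any orbit that meets $E_{c'}$. At most $2/\epsilon$ of the disjoint sets $E_{c'}$ have mass above $\epsilon/2$, and each is missed with probability at most $e^{-\epsilon m/2}$. So the probability that some DA output has error above $\epsilon$ is at most $\frac3\epsilon e^{-\epsilon m/2}\le\delta$.

\medskip\noindent\textbf{Part (b)}
Identify each vertex $v$ with one fixed point of $O_v$. The uniform distribution on a chain $c$ is then admissible through $h_c$. A posterior learner on $\cX$ restricts to one on each $V_t$, with the same $\lambda$ and $r$. Proposition~\ref{prop:lower} gives $\Err_m\ge1/4-\kappa$ for every $\kappa>0$.

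Now let $\cA$ be a regularized learner, and take $V$ from Proposition~\ref{prop:lower} with $\lambda=r=1$. Only finitely many samples of size $m$ can be drawn from chains of $V$. Let $\cF_0$ be the finite set of outputs of $\cA$ on them, and let $\mathrm{rk}(f)$ be the rank of $f$ in the order restricted to $\cF_0$.

In the soft case, for small enough $\zeta>0$, the output on each such sample $S$ is the unique minimizer over $\cF_0$ of $\err_S(f)+\psi(f)+\zeta\,\mathrm{rk}(f)$. Use the parameter space $\cF_0$ with
\[
\pi(f)=e^{-\beta(\psi(f)+\zeta\,\mathrm{rk}(f))},\qquad L_f(x,y)=e^{-\beta\ind{f(x)\ne y}/m}.
\]
In the hard case, use $\pi(f)=e^{-\beta\,\mathrm{rk}(f)}$ and $L_f(x,y)=\ind{f(x)=y}$.

Both are $1$-models on $V$ for every $\beta>0$. For large $\beta$, the posterior gives $\cA(S)$ mass at least $1-\kappa$ on each of the finitely many samples. Hence $\Err_m(\cA)\ge1/4-2\kappa$ for every $\kappa>0$. \qed

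\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}
A class of partial functions shatters a set if every binary labeling of the set is realized by a member defined on all of it. We use the quasipolynomial Sauer lemma of~\cite{AHHM}: for a partial class of VC dimension at most $D$ on $N\ge2$ points, where $D\ge1$, there is a set of $N^{O(D\log N)}$ total functions that contains an extension of every member.

The points of a set shattered by $\cH^\wedge$ lie in distinct orbits. After discarding at most $t$ of them, we have orbits $O_1,\dots,O_n$ of size at most $k$. For each $A\subseteq[n]$ there is $h_A\in\cH$ that is identically $1$ on $O_i$ exactly when $i\in A$. Define a partial function $p_A$ on $\bigcup_iO_i$: it is $1$ on the orbits indexed by $A$, it is $0$ wherever $h_A=0$, and it is undefined elsewhere.

Suppose these partial functions shatter a set $U$ of $2d$ points. The uniform distribution on $U\times\{1\}$ is admissible through $h_{[n]}$. For any sample of size at most $d$, some $p_A$ is $1$ on the sample and $0$ on the rest of $U$. Then $h_A$ fits the augmented sample and has error at least $1/2$. This contradicts the definition of $d$, so the partial class has VC dimension less than $2d$.

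If $i\in A\setminus A'$, some point of $O_i$ has $p_A=1$ and $p_{A'}=0$. So no total function extends two of the $p_A$. For $n\ge2$ the lemma gives $2^n\le(nk)^{O(d\log(nk))}$. Thus $n=O(d\log^2(nk))$, which implies $n=O(d\log^2(2dk))$. \qed

\section{Proof of Theorem~\ref{thm:few}}\label{app:few}
Let $V$ be the disjoint union of $V_1,V_2,\dots$, and let $\cX=V\times\{0,1,2\}$. In both cases $\cH$ has one hypothesis $h_c$ for each nonempty chain $c$.

For (i), let $\mathbb{Z}_3$ shift the second coordinate. If $v$ is a vertex of $c$, let $h_c(v,\cdot)\equiv\bar h_c(v)$. Otherwise let $h_c(v,\cdot)$ take the three values $\bar h_c(v),0,1$. Then $h_c$ is constant exactly on the orbits of vertices of $c$, and its majority on the orbit of any $v$ is $\bar h_c(v)$.

For (ii), let $\tau(v,0)=\tau(v,2)=(v,1)$ and $\tau(v,1)=(v,2)$. Define
\[
h_c(v,0)=\bar h_c(v),\quad h_c(v,1)=\bar h_c(v)\oplus\ind{v\text{ is not a vertex of }c},\quad h_c(v,2)=1-h_c(v,1).
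\]
Then $h_c(\tau x)=h_c(x)$ exactly when $x=(v,0)$ for a vertex $v$ of $c$.

In both cases an admissible distribution is supported over one chain. DA returns a chain $c'$ that contains every sampled labeled vertex, and the method predicts by $\bar h_{c'}$ on the support. By Lemma~\ref{lem:chain} it errs only beyond the last sampled vertex. That part has mass above $\epsilon$ with probability at most $e^{-\epsilon m}$. The lower bound is the proof of Theorem~\ref{thm:main}(b), with $v$ identified with $(v,0)$. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
A vertex is now a triple $(n,j,z)$ with $j\in[n]$ and $z\in\{0,1\}^{[n]\setminus\{j\}}$. Assign to the vertices distinct orbits of size at least two, and fix a representative point in each.

For nonempty $J\subseteq[n]$ and $y\in\{0,1\}^J$, let $c_{n,y}$ be the finite labeled set of all $((n,j,z),y_j)$ such that $j\in J$ and $z$ agrees with $y$ on $J\setminus\{j\}$. Let $h_{n,y}$ be constant with the given label on the orbit of each vertex of $c_{n,y}$, nonconstant on the other assigned orbits, and $0$ elsewhere. Let $\cH$ consist of all the $h_{n,y}$.

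\medskip\noindent\textbf{Part (a)}
Enumerate the vertices. For $u=(n,j,z)$, let $f_u$ be $1$ on the orbit of $v=(n,j',z')$ if $v$ does not precede $u$, and either $j'=j$ or $z_{j'}=1$. Let $f_u$ be $0$ everywhere else. Order these invariant classifiers by putting the zero function first, and then preferring later $u$.

If the sample has no positive example, the learner returns the zero function. Otherwise let $u$ be the earliest positive vertex in the sample. No classifier preferred to $f_u$ labels $u$ correctly. The classifier $f_u$ is correct on the whole support, except on positive vertices that precede $u$. So it fits the sample and is returned.

In both cases, error above $\epsilon$ means that the sample missed the shortest initial segment of positive vertices with mass above $\epsilon$. This has probability at most $e^{-\epsilon m}$.

\medskip\noindent\textbf{Part (b)}
The uniform distribution on the representatives of $c_{n,y}$ is admissible for $\cF$. So we can fix $f_{n,y}\in\cF$ that fits all orbits of $c_{n,y}$. Consider an admissible sample of vertices with first coordinate $n$. Let $J$ be its set of second coordinates and let $y\in\{0,1\}^J$ record their labels. The sample lies in $c_{n,y}$, so a DA learner over $\cF$ may return $f_{n,y}$. Take one that always does.

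Draw $y^*\in\{0,1\}^n$ uniformly, and let $\cD$ be uniform on the representatives of the $n$ vertices of $c_{n,y^*}$. Condition on the sampled set $J$, and let $j\notin J$. Both the output $f_{n,y^*|_J}$ and the test vertex $(n,j,y^*|_{[n]\setminus\{j\}})$ are determined by the bits of $y^*$ other than $y^*_j$. So the prediction there is wrong with probability $1/2$. The expected error is at least $\frac12(1-m/n)$, and $n$ is arbitrary. \qed

\end{document}
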